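# Social-Influence-Free Consensus from Public Votes Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

Social Bayesian optimization seeks the option that a group truly prefers when its public votes are distorted by social influence. The existing approach starts from an impossibility theorem and therefore buys private votes to learn the influence graph. We prove that private votes are unnecessary when utilities follow a Matérn Gaussian process prior under which all agents have the same covariance with the group average. One algorithm finds the utilitarian consensus under every unknown smooth, invertible influence that commutes with common shifts of utility. This includes nonlinear peer pressure of any strength. The algorithm learns the aggregation function that makes the aggregated public utility least rough, and it succeeds even when the graph is unidentifiable. For smoothness $\nu>2$ and dimension $d$, its cumulative regret has exponent $(2\nu+d)/(2\nu+2d)$. We prove that no algorithm using only public votes has a smaller exponent, even for linear influence.

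## 1 Introduction

Many groups can only be consulted in the open. Consider a committee that settles the design of a building through a series of shows of hands, with junior members leaning towards senior ones. Adachi et al. [2025] formalized this task as *Social Bayesian Optimization* (SBO). They proved that no fixed aggregation function withstands every influence graph, and they responded by adding costly private votes. We ask whether the facilitator can do without them. Three difficulties arise.

**Challenge 1: Agreement or Conformity.** Agents who vote alike may share a taste, or one may be following the other. Without private votes, no answer is ever known to be sincere.

**Challenge 2: Nonlinear Influence.** The guarantees for SBO concern weighted averaging. An agent may instead ignore mild dissent and yield to strong dissent, so the unknown is a function and not a matrix.

**Challenge 3: Costly Information.** Votes are binary, and each vote on a poor option adds regret. An algorithm that stays near its best guess learns little about the group.

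**Our contributions** are the following. **(1) A possibility theorem.** Under a balanced Gaussian process (GP) prior, public votes alone give no regret, for unknown nonlinear influence. **(2) The optimal rate.** The regret exponent is $(2\nu+d)/(2\nu+2d)$, with a matching lower bound around every admissible influence. **(3) The limits of the result.** Dropping any one of four structural conditions forces linear regret.

## 2 Social Bayesian Optimization without Private Votes

There are $n\ge2$ agents and a set of options $\mathcal X=[0,1]^d$. The vector $u(x)\in\mathbb R^n$ holds the true utilities of option $x$, and $v(x)\in\mathbb R^n$ holds the influenced ones. The target is
$$x^\star\in\arg\max_{x\in\mathcal X}\mathcal S(x),\qquad \mathcal S(x)=\frac1n\sum_{i=1}^n u_i(x).$$
For $y\in\mathbb R^n$, write $\bar y$ for its average and $y^\perp=y-\bar y\mathbf 1$. We call $\xi=u^\perp$ the *disagreement*.

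**Assumption 2.1 (Public votes).** In round $t$ the facilitator chooses a pair $(x_t,x_t')$. Each agent $i$ independently votes for $x_t$ with probability $\sigma(v_i(x_t)-v_i(x_t'))$, where $\sigma(z)=1/(1+e^{-z})$. There is no other feedback.

With $\Delta(x)=\mathcal S(x^\star)-\mathcal S(x)$, the cumulative regret is
$$R_T=\sum_{t=1}^T\big(\Delta(x_t)+\Delta(x_t')\big).$$
SBO takes $x_t'=x_{t-1}$, so it too pays for both options. Our algorithm repeats each pair many times and can be run in that format at the cost of one extra round per change of pair.

### 2.1 Utilities and Their Aggregation

We use the multi-task GP prior of Adachi et al. [2025, Appendix F.1], with an unknown mean and a balance condition.

**Assumption 2.2 (Balanced prior).** The process $u$ is Gaussian, with mean $\mu$ and $\operatorname{Cov}(u_i(x),u_j(x'))=K_{ij}\,k(x,x')$. Here $k$ is a Matérn kernel of smoothness $\nu>2$, each $\mu_i$ lies in its reproducing kernel Hilbert space $\mathcal H_k$, and $K$ is positive definite with equal row sums. The facilitator knows $\nu$, but not $\mu$, $K$ or the lengthscale.

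Independent and exchangeable agents satisfy the row-sum condition. The means are free of it, so they can describe factions of any sizes. In particular, take any utilities in $\mathcal H_k$, the class used in the regret analysis of SBO, and add i.i.d. GP perturbations of arbitrarily small amplitude. The result satisfies Assumption 2.2.

We aggregate by the utilitarian rule because the other generalized Gini rules depend on utility levels, which even private comparisons do not reveal. For example, let $d=1$, $u_1(x)=x$ and $u_2(x)=t-x$. Private votes do not depend on $t$. Yet a rule that weights the worse-off agent more selects $x=1$ when $t=3$ and $x=0$ when $t=-3$.

### 2.2 Modelling Social Influence

**Assumption 2.3 (Influence map).** We have $v(x)=H(u(x))$ for an unknown $C^\infty$ diffeomorphism $H$ of $\mathbb R^n$ that is *shift-equivariant*: $H(y+t\mathbf 1)=H(y)+t\mathbf 1$ for all $y$ and $t$.

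Equivariance says that agents react to differences of opinion. Examples include:

- The graph convolution $v=Au$ of SBO, for any invertible row-stochastic $A$.
- The peer-pressure equilibrium $v_i=u_i+\sum_{j\ne i}g_{ij}(v_j-v_i)$, for any smooth nondecreasing $g_{ij}$. The Jacobian of $v\mapsto u$ is diagonally dominant with margin one, so Hadamard's global inverse theorem applies. Linear $g_{ij}$ give the model of Friedkin and Johnsen [1990].
- Compositions of such maps, which represent several rounds of discussion.

A family of influence maps is *bounded* if $H$, $H^{-1}$ and each of their derivatives are bounded on compact sets, uniformly over the family.

## 3 Removing Social Influence with Public Votes

### 3.1 Circumventing the Impossibility Theorem

Theorem 3.3 of Adachi et al. [2025] concerns an aggregation function that is fixed in advance, and its proof uses rank-one graphs. It leaves room for *learning* the aggregation function from the votes. The next identity shows what to learn.

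**Lemma 3.1 (Consensus as a residual).** Let $\psi(y)=\bar y-\overline{H^{-1}(y)}$. Then $\psi(y)=\psi(y^\perp)$ and
$$\bar v(x)=\psi\big(v^\perp(x)\big)+\mathcal S(x).\tag{1}$$
Moreover $v^\perp=H(\xi)^\perp$, and the process $\xi$ is independent of the process $\mathcal S$.

*Proof.* The map $H^{-1}$ is also shift-equivariant, which gives the first claim and (1). Next, $v=H(\xi)+\mathcal S\mathbf 1$. The cross-covariance of $\mathcal S$ and $\xi$ is a multiple of $(K\mathbf 1)^\perp=0$, and the two are jointly Gaussian. ∎

Thus the true social utility is the residual in a regression of the public average on the public disagreement. We have only one draw of $u$, on a bounded domain. However, its fluctuations at scale $h$ behave like $h^{-d}$ separate samples.

### 3.2 Learning the Aggregation Function

For a scale $h$ and a small constant $\epsilon>0$, set
$$r=\lceil\nu+d/2\rceil,\quad D=\lceil h^{-d}\rceil,\quad M=\lceil h^{-2\nu}\rceil,\quad J=\lceil h^{-\epsilon^2}\rceil,\quad B=h^{-\epsilon},\quad\lambda=Bh^d.$$

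**Roughness.** For $z\in\mathcal X_h=[0,1-rh]\times[0,1]^{d-1}$, define
$$\partial_hf(z)=h^{-\nu}\sum_{s=0}^r(-1)^s\binom rs f(z+she_1).$$
The points $z+she_1$ form the *stencil* of $z$.

**Features.** Let $\Phi(y)\in\mathbb R^p$ list $\cos(\omega^\top y^\perp)$ and $\sin(\omega^\top y^\perp)$ for all $\omega\in J^{-1}\mathbb Z^n$ with $|\omega|_\infty\le J$.

**Surveys.** A *survey* of $(x,x')$ of size $m$ asks that pair $m$ times. It returns the vector $\hat y$ of empirical log-odds, with $\hat y_i=0$ if agent $i$ voted the same way throughout. This estimates $v(x)-v(x')$.

**Readings.** A *reading* at $x$ consists of $r$ surveys of $(x,0)$, of sizes $M,2M,\dots,rM$, with outputs $\hat y^1,\dots,\hat y^r$. It estimates $F(v(x)-v(0))$ by $\sum_bw_bF(\hat y^b)$. The weights solve $\sum_bw_b=1$ and $\sum_bw_bb^{-s}=0$ for $1\le s<r$.

### 3.3 Proposed Algorithm

**Algorithm 1 (Public-only SBO).**

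*Calibrate.*

1. Draw $z_1,\dots,z_D$ independently and uniformly from $\mathcal X_h$. Take two readings at each point of each stencil.
2. Apply $\partial_h$ at $z_j$ to the first readings, with $F=\Phi$ to obtain $\hat X_j$ and with $F(y)=\bar y$ to obtain $\hat Y_j$. Obtain $\hat X_j'$ likewise from the second readings.
3. Set
$$\hat\Gamma=\frac1D\sum_j\hat X_j'\hat X_j^\top+\lambda I,\qquad\hat\theta=\hat\Gamma^{-1}\frac1D\sum_j\hat X_j'\hat Y_j,\qquad\hat{\mathcal A}[y]=\bar y-\hat\theta^\top\Phi(y),$$
with $\hat\theta=0$ if $\hat\Gamma$ is singular.

*Search.* Put $x_{(0)}=0$. For $l=0,1,\dots$, while $4^{-l}\ge B\lambda$:

4. Survey $(x_{(l)},0)$ with size $D$, obtaining $\hat y$. Let $\mathcal C$ consist of the points of $2^{-l}J^{-1}\mathbb Z^d\cap\mathcal X$ within sup-distance $2^{1-l}$ of $x_{(l)}$.
5. For $s=0,\dots,l$: survey $(x,x_{(l)})$ with size $\lceil B16^s\rceil$ for each $x\in\mathcal C$, obtaining $\hat y_x$. Give $x$ the score $\hat{\mathcal A}[\hat y+\hat y_x]$, and delete the points scoring more than $4^{-s}$ below the top.
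6. Let $x_{(l+1)}$ be the top scorer at stage $s=l$.

*Commit.* Call the last point $\hat x$, and play $(\hat x,\hat x)$ in all remaining rounds.

Without vote noise, Step 3 would minimize the mean squared roughness of the aggregated utility, with a ridge penalty. The second readings remove the bias that noisy regressors would cause.

### 3.4 Theoretical Analyses

Put
$$\kappa=\frac{2\nu+d}{2\nu+2d}.$$
Probabilities are over $u$, the votes and the algorithm's randomness.

**Theorem 3.2 (No regret without private votes).** Let Assumptions 2.1–2.3 hold, and let $\epsilon$ be small enough in terms of $n,d,\nu$. Algorithm 1 with $h=T^{-1/(2\nu+2d)}$ satisfies
$$\mathbb P\big(R_T\le T^{\kappa+\epsilon}\big)\to1\qquad(T\to\infty),$$
uniformly over every bounded family of influence maps.

For the converse, define $H_\beta(y)=H(y+\beta(y_1-y_2)\mathbf 1)$. The maps $H_\beta$ with $0\le\beta\le1$ satisfy Assumption 2.3 and form a bounded family. If $H$ is a positive row-stochastic matrix, so is $H_\beta$ for small $\beta$.

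**Theorem 3.3 (Matching lower bound).** Fix any prior and any $H$ satisfying Assumptions 2.2 and 2.3. There is $c>0$ with the following property. For every $\epsilon>0$ there is a sequence $\beta_T\to0$ such that, for all large $T$, every algorithm using only public votes has
$$\mathbb P\big(R_T>T^{\kappa-\epsilon}\big)\ge c$$
under $H$ or under $H_{\beta_T}$. This holds even if the algorithm knows the prior and both maps.

**Corollary 3.4 (Vote complexity).** Suppose $d\le2\nu$. Consider the number of public rounds needed to find $\hat x$ with $\Delta(\hat x)\le\eta$, with probability tending to one as $\eta\to0$, uniformly over bounded families. Its optimal exponent in $1/\eta$ is $1+2\nu/d$.

Appendices B, C and D contain the proofs.

*Table 1: Guarantees under social influence. The first two rows are from Adachi et al. [2025].*

| Scheme | Utilities | Influence | Private votes | Regret |
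|---|---|---|---|---|
| Oracle | in $\mathcal H_k$ | known, linear, invertible | 0 | sublinear |
| Dual voting | in $\mathcal H_k$ | unknown, linear | at most a power of $T$ | sublinear |
| Algorithm 1 | balanced GP | unknown, nonlinear, invertible | 0 | exponent $\kappa$, optimal |

**Interpretation.** The lower bound already holds for matrices, so nonlinearity costs nothing in the exponent. The exponent *decreases* towards $1/2$ as the dimension grows and *increases* towards $1$ as utilities become smoother. The reason is that $N$ votes resolve about $N^{d/(2\nu+d)}$ fluctuations of the utilities, and each is a sample for regression (1). The algorithm also recovers the whole function $\mathcal S$ up to a constant (Proposition B.4).

**The graph need not be identifiable.** Let $n\ge3$, $\mu=0$ and $K=I$. If $A$ is positive and row-stochastic, so is $AO$ for every small rotation $O$ fixing $\mathbf 1$. Both give the same law of public votes. The consensus is learnable although the graph is not.

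**Proposition 3.5 (No condition can be dropped).** Remove any one of these requirements: (a) equal row sums of $K$; (b) positive definiteness of $K$; (c) shift-equivariance of $H$; (d) invertibility of $H$. Then there are two instances and $c>0$ such that, for every $T$, every algorithm using only public votes has $\mathbb P(R_T\ge cT)\ge c$ on one of them.

By (b), fixed utilities in $\mathcal H_k$ can require private votes. By Theorem 3.2, an arbitrarily small GP perturbation removes that need.

## 4 Related Works

**Social and preferential BO.** The problem and the voting model come from Adachi et al. [2025], who build on preferential BO [González et al., 2017]. Their Appendix B.3 discusses nonlinear influence and peer pressure without a proof.

**Regret under GP priors.** With direct, undistorted observations, regret $\tilde O(\sqrt T)$ is attainable for sufficiently smooth Matérn priors [Scarlett, 2018, Iwazaki, 2025, Takeno and Iwazaki, 2026]. Since $\kappa>1/2$, Theorem 3.3 rules out this rate in our setting.

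**Inference under social pressure.** Jadbabaie et al. [2021] and Tang et al. [2023] also infer true beliefs from public declarations. They treat one binary issue, a known network and a specified urn dynamic.

**Regression between random fields.** The closest technical work is Datta and Stein [2025]. They estimate a linear slope between Gaussian fields by local differencing, characterize when consistent estimation is possible, and observe that higher dimension helps. See also Bolin and Wallin [2024]. For linear $H$, Lemma 3.1 leads to a problem of their type. We additionally need a nonparametric link, sharp rates from binary data, error control at the maximizer, and a lower bound against adaptive queries.

**Borrowed ideas.** Subtracting the part of an average that differences can predict is the idea of the Pitman [1939] estimator. Its linear form is minimum-variance forecast combination [Bates and Granger, 1969], and half-sibling regression [Schölkopf et al., 2016] is a relative. Singer and Coifman [2008] undo nonlinear mixing through local covariances. We also use repeated measurements as instruments [Hausman et al., 1991], jackknife extrapolation [Schucany et al., 1971], the determinant argument of linear bandits [Abbasi-Yadkori et al., 2011], and generic quadratic growth [Bolte et al., 2011].

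## 5 Conclusion and Limitations

Under a balanced Matérn prior, public votes suffice to find the true utilitarian consensus under unknown nonlinear influence, and the optimal regret exponent is $\kappa$.

The result is asymptotic, with $n$ and $d$ fixed. The number of features is exponential in $n$, and we make no claim about short horizons. Balance is a substantive assumption that public votes cannot check. The optimal exponent for $\nu\le2$, and for influence maps of limited smoothness, remains open.

# Appendix

## A Preliminaries

### A.1 Known results

**(K1) Matérn processes.** The spectral density satisfies $\hat k(\omega)\asymp(1+|\omega|)^{-2\nu-d}$. Sample paths lie in the Hölder space $C^s(\mathcal X)$ for every $s<\nu$. The space $\mathcal H_k$ is the Sobolev space of order $\nu+d/2$ on $\mathcal X$, so it contains all polynomials.

**(K2) Gaussian measures** [Bogachev, 1998]. Let $f\sim\mathcal{GP}(0,k)$ and $g\in\mathcal H_k$.

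- The law of $f+g$ has density $\exp(\|g\|_kZ-\|g\|_k^2/2)$ with respect to the law of $f$, under which $Z$ is standard normal (Cameron–Martin).
- Every $C^2$ ball around $g$ has positive probability.
- The norm $\|f\|_{C^1(\mathcal X)}$ has sub-Gaussian tails (Fernique).

**(K3) Alexandrov's theorem.** A convex function on $\mathbb R^d$ has a second-order Taylor expansion at almost every point.

By (K2) and $K\succ0$, the laws of $u$ and $u-\mu$ have square-integrable densities with respect to each other. By Cauchy–Schwarz, a sequence of events has probability tending to zero under one law if and only if it does under the other. In Appendices A–C we may therefore take $\mu=0$, and we extend $u$ to a stationary process on $\mathbb R^d$.

### A.2 Supporting results

**Lemma A.1 (Quadratic growth).** Almost surely there is $c>0$ such that $\Delta(x)\ge c|x-x^\star|^2$ on $\mathcal X$.

*Proof.* The function $\varphi(a)=\max_{x\in\mathcal X}(\mathcal S(x)+a^\top x)$ is convex, and each maximizer is a subgradient. By (K3), for almost every $a$ the maximizer $x_a$ is unique and $\varphi(a+b)\le\varphi(a)+b^\top x_a+C|b|^2$ for small $b$. Take $b=t(x-x_a)$ with $t>0$ small. Since $\varphi(a+b)\ge\mathcal S(x)+(a+b)^\top x$,
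$$\varphi(a)-\mathcal S(x)-a^\top x\ge(t-Ct^2)|x-x_a|^2.$$
By Fubini, there is a fixed $a$ for which $\mathcal S(x)+a^\top x$ has quadratic growth almost surely. Its law is equivalent to that of $\mathcal S$, by (K1) and (K2). ∎

**Lemma A.2 (Surveys and readings).** Suppose the estimated difference $y$ lies in a fixed compact set. A survey of size $m$ satisfies $\mathbb E|\hat y-y|^s\le C_sm^{-s/2}$ for each $s\ge1$. A reading estimates $F(y)$ with bias at most $CM^{-r}\max_{1\le|\alpha|\le2r}\|\partial^\alpha F\|_\infty$.

*Proof.* Let $\hat\pi$ be the vector of vote frequencies, with mean $\pi$. By Hoeffding's inequality, $\hat\pi$ lies in a fixed closed box inside $(0,1)^n$ except with probability $Ce^{-cm}$. The exception is negligible because $|\hat y_i|\le\log m$ always. On the box, $\hat y=\sigma^{-1}(\hat\pi)$ is smooth in $\hat\pi$, which gives the first claim.

Expand $F\circ\sigma^{-1}$ around $\pi$ to order $2r-1$. The remainder has expectation $O(m^{-r})$. Every central moment of $\hat\pi$ of positive order is a polynomial in $1/m$ without constant term. The weights $w_b$ cancel the powers $m^{-1},\dots,m^{-(r-1)}$. ∎

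**Lemma A.3 (Gram matrices).** Let $X_1,\dots,X_m\in\mathbb R^p$ be independent with $|X_j|^2\le R$, and let $V=\sum_j\mathbb EX_jX_j^\top$. Let $\Xi\ge0$ be least such that $V/2\preceq\sum_jX_jX_j^\top+\Xi I$. Then $\mathbb E\Xi\le2pR(1+\log m)$.

*Proof.* For $s>0$ put $V_s=V+2sI$. Then
$$\mathbb E\Big\|V_s^{-1/2}\Big(\sum_jX_jX_j^\top-V\Big)V_s^{-1/2}\Big\|_F^2\le\sum_j\mathbb E|V_s^{-1/2}X_j|^4\le\frac{pR}{2s}.$$
When the norm is at most $1/2$, we have $\Xi\le s$. Hence $\mathbb P(\Xi>s)\le2pR/s$. Integrate this tail bound, using $\Xi\le mR$. ∎

## B Proof of Theorem 3.2

### B.1 Setup

**Conventions.** Fix a bounded family, a non-integer $\nu'\in(\nu-\epsilon^2,\nu)$ and $L\ge1$. Let $\mathcal E_L$ be the event that $\|u\|_{C^{\nu'}(\mathcal X)}\le L$ and $\Delta(x)\ge|x-x^\star|^2/L$ on $\mathcal X$. By (K1) and Lemma A.1, $\mathbb P(\mathcal E_L)\to1$ as $L\to\infty$.

A statement holds *w.h.p.* if the probability that $\mathcal E_L$ occurs and the statement fails tends to zero with $h$, uniformly over the family. It suffices to prove the regret bound w.h.p. for each $L$.

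Write $a\lesssim b$ if $a\le J^Cb$ for all small $h$, where the exponent $C$ depends only on $n,d,\nu$. For symmetric matrices we use the semidefinite order. This notation absorbs all other constants and all powers of $\log(1/h)$. By Markov's inequality, a bound $\lesssim$ on the expectation of a nonnegative variable gives the same bound w.h.p. We take $\epsilon$ so small that each of the finitely many factors $J^C$ below is at most $B^{1/4}$. Note that $p\lesssim1$ and $|\partial^\alpha\Phi|\lesssim1$ for $|\alpha|\le2r$.

**Recentring.** We have $\Phi(y+v(0))=O\Phi(y)$ for an orthogonal matrix $O$. Suppose we add $v(0)$ to the output of every survey in Steps 1 and 4. This multiplies $\hat X_j$, $\hat X_j'$ and $\hat\theta$ by $O$, leaves $\hat Y_j$ unchanged, and shifts all scores by one constant. No decision changes. We may thus assume that those surveys estimate $v(x)$ itself.

**Approximation.** Let $\mathcal B$ be a centred ball containing $H(y)$ for all $|y|\le L$ and all $H$ in the family. Multiply $\psi$ by a fixed smooth cutoff equal to one on $\mathcal B$, and periodize with period $2\pi J$. The Fourier coefficient at $\omega$ is at most $C_sJ^{-n}(1+|\omega|)^{-s}$ for every $s$. Truncate at $|\omega|_\infty\le J$, take $s$ large, and use $\psi(y)=\psi(y^\perp)$. This gives a deterministic $\theta^*$ with
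$$|\theta^*|\lesssim1,\qquad\|\psi-\theta^{*\top}\Phi\|_{C^3(\mathcal B)}\le h^{\nu+d}.\tag{2}$$

**Population quantities.** Let $\mathbb E_z$ denote the average over $z\in\mathcal X_h$. Define
$$X=\partial_h(\Phi\circ v),\qquad W=\partial_h\mathcal S,\qquad G=\mathbb E_zX(z)X(z)^\top,\qquad\Gamma=G+\lambda I,$$
$$N(x)=\sum_{1\le|\alpha|\le r}h^{2\nu(|\alpha|-1)}\,\partial^\alpha\Phi(v(x))\,\partial^\alpha\Phi(v(x))^\top,\qquad Q=\int_{\mathcal X}N(x)\,dx.$$
All of these except $W$ are functions of $\xi$, and $\|N(x)\|\lesssim1$ always. An $r$-th difference of $f$ with step $h$ is $O(h^{\nu'}\|f\|_{C^{\nu'}})$, and $h^{\nu'-\nu}\le J$. Hence
$$|X(z)|+|W(z)|\lesssim1\quad\text{on }\mathcal E_L.\tag{3}$$
Taylor's theorem gives, for $\theta\in\mathbb R^p$ and $t\in\mathbb R^n$,
$$\big|h^{-\nu}\theta^\top\big(\Phi(v(x)+h^\nu t)-\Phi(v(x))\big)-P(t)\big|\lesssim h^{r\nu}|\theta|\,|t|^{r+1}.\tag{4}$$
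Here $P$ is a polynomial of degree at most $r$ with $P(0)=0$. Its squared coefficients sum to $\theta^\top N(x)\theta$, up to constant factors. Note that $r\nu\ge d$.

### B.2 Supporting results

The first lemma says that a function of the disagreement cannot vary without inheriting its roughness.

**Lemma B.1 (Roughness cannot cancel).** W.h.p., $Q\lesssim\Gamma$.

*Proof.* Fix $s\in\{0,r\}$ and $\tau\in[0,(r+1)h)^d$. Let $\mathcal Z=(\tau+(r+1)h\mathbb Z^d)\cap\mathcal X_h$. The stencils of points of $\mathcal Z$ are disjoint subsets of $\tau+h\mathbb Z^d$. For distinct points $x_j$ of this lattice, Parseval's identity gives
$$\sum_{j,j'}b_jb_{j'}k(x_j,x_{j'})=\int\Big|\sum_jb_je^{i\omega^\top x_j}\Big|^2\hat k(\omega)\,d\omega\ge\Big(\frac{2\pi}h\Big)^d|b|^2\min_{|\omega|_\infty\le\pi/h}\hat k(\omega)\ge ch^{2\nu}|b|^2.$$
Since $K\succ0$, on an enlarged probability space we can write
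$$u(z+she_1)=\tilde u_z+c_0h^\nu g_z\qquad(z\in\mathcal Z).$$
The $g_z$ are i.i.d. standard normal vectors. They are independent of the σ-field $\mathcal F$ generated by the $\tilde u_z$ and the values of $u$ at all other stencil points.

The event $\mathcal G=\{\max_z|g_z|\le J\}$ fails with probability smaller than any power of $h$. On $\mathcal E_L\cap\mathcal G$, two properties hold for every $z$. First, $|\tilde u_z|\le L+1$. Second, by (3) and the Lipschitz bound for $\Phi\circ H$, we have $|X(z)|\lesssim1$ *whatever* value of norm at most $J$ is substituted for $g_z$. These two properties define an $\mathcal F$-measurable event. Work on that event, conditionally on $\mathcal F$ and $\mathcal G$. The vectors $X(z)$ are then independent, with norms $\lesssim1$.

Write $x=z+she_1$. Conditionally, $X(z)$ is a constant plus or minus $h^{-\nu}\Phi(v(x))$. Because $H$ is a diffeomorphism, $v(x)$ has density at least $ch^{-n\nu}$ on the ball of radius $h^\nu$ around $H(\tilde u_z)$. The conditional variance of $\theta^\top X(z)$ is therefore at least a constant times the variance of $h^{-\nu}\theta^\top\Phi$ under the uniform law on that ball.

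In the coordinate $t$ of (4), taken at any possible value of $v(x)$, this is a unit ball with centre $|t_0|\lesssim1$. By equivalence of norms on polynomials modulo constants, the variance of $P$ on it is at least $c(1+|t_0|)^{-2r}$ times the sum of its squared coefficients. Thus (4) yields
$$N(x)\lesssim\mathbb E\big[X(z)X(z)^\top\mid\mathcal F,\mathcal G\big]+h^{2r\nu}I.$$

Sum over $\mathcal Z$ and apply Lemma A.3. For a suitable fixed $C$, the least $\Xi_\tau\ge0$ satisfying
$$\sum_{z\in\mathcal Z}N(z+she_1)\preceq J^C\sum_{z\in\mathcal Z}X(z)X(z)^\top+\Xi_\tau I$$
has $\mathbb E[\Xi_\tau\mathbf 1_{\mathcal E_L}]\lesssim1$. Off $\mathcal G$ we used the trivial bound $\Xi_\tau\lesssim h^{-d}$.

The variable $\Xi_\tau$ is a function of $u$ and $\tau$ only, so we can integrate over $\tau$. By Fubini and Markov, w.h.p.
$$\int_{\mathcal X_h}N(z+she_1)\,dz\lesssim G+h^dI.$$
The sets $\mathcal X_h$ and $\mathcal X_h+rhe_1$ cover $\mathcal X$, so adding the two cases of $s$ proves the lemma. ∎

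**Lemma B.2 (Regression error).** Let $\delta=\hat\theta-\theta^*$. W.h.p., $\delta^\top\Gamma\delta\lesssim\lambda$.

*Proof.* Write $\|a\|_*=|\Gamma^{-1/2}a|$, so that $\|a\|_*\le|a|/\sqrt\lambda$.

*The population moment.* Condition on $\xi$. This fixes $X$ and $\Gamma$, while $W$ remains a centred stationary process by Lemma 3.1. Since $2r\ge2\nu+d$, its spectral density is at most
$$Ch^{-2\nu}|1-e^{ih\omega_1}|^{2r}|\omega|^{-2\nu-d}\le Ch^d.$$
Plancherel's theorem gives $\mathbb E[\|\mathbb E_zXW\|_*^2\mid\xi]\le Ch^d\operatorname{tr}(\Gamma^{-1}G)\le Cph^d$. Hence w.h.p.
$$\|\mathbb E_zXW\|_*^2\lesssim h^d.\tag{5}$$

*The samples.* Now condition on a $u\in\mathcal E_L$ satisfying (5) and Lemma B.1. Put $\hat W_j=\hat Y_j-\hat X_j^\top\theta^*$. The triples $(\hat X_j',\hat X_j,\hat W_j)$ are i.i.d. Given $z_j$, the following hold by (1), (2), (3) and Lemma A.2.

- $\hat X_j'$ is independent of $(\hat X_j,\hat W_j)$.
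- The three means are $X(z_j)$, $X(z_j)$ and $W(z_j)$, up to errors $\lesssim h^d$.
- The three second moments are $\lesssim1$.

Apply (4) with $\theta$ ranging over the rows of $\Gamma^{-1/2}$ and with $t$ equal to a survey error divided by $h^\nu$. All moments of $t$ are bounded. Averaging also over $z_j$,
$$\mathbb E\|\hat X_j'\|_*^2\lesssim\operatorname{tr}\big(\Gamma^{-1}(G+Q)\big)+h^{2r\nu}/\lambda\lesssim1.\tag{6}$$

Consequently $\Gamma^{-1/2}\hat\Gamma\Gamma^{-1/2}$ has total variance $\lesssim1/(D\lambda)\le1/B$. Its mean differs from $I$ by $\lesssim h^d/\lambda=1/B$. So w.h.p. it lies within $1/2$ of $I$ in operator norm.

Similarly, in the norm $\|\cdot\|_*$, the vector $D^{-1}\sum_j\hat X_j'\hat W_j$ has variance $\lesssim1/D$. Its mean differs from $\mathbb E_zXW$ by $\lesssim h^d/\sqrt\lambda\le\sqrt\lambda$. Finally,
$$\hat\Gamma\delta=\frac1D\sum_j\hat X_j'\hat W_j-\lambda\theta^*.$$
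By (2) and (5), w.h.p. $|\Gamma^{1/2}\delta|\le2\|\hat\Gamma\delta\|_*\lesssim\sqrt\lambda$. ∎

These lemmas control an average over $\mathcal X$. Regret depends on the single point $x^\star$, which may lie on the boundary.

**Lemma B.3 (From average to pointwise).** W.h.p., $N(x^\star)\lesssim Q+\lambda I$.

*Proof.* The point $x^\star$ is independent of $\xi$. It therefore suffices to prove the bound at each fixed $x\in\mathcal X$, with failure probability $o(1)$ uniformly in $x$.

Let $\ell=pJ$. For $a\in\mathbb R^d$, call $x$ *$a$-good* if
$$N(x)\preceq\lambda I+\sum_{s=1}^\ell N(x+sa).$$
Put $V_t=\lambda I+\sum_{s=t}^\ell N(x+sa)$. If $1\le t\le\ell$ and $x+ta$ is not $a$-good, then $N(x+ta)\not\preceq V_{t+1}$, so $\det V_t\ge2\det V_{t+1}$. Since $V_{\ell+1}=\lambda I$ and $\|V_1\|\lesssim1$, this happens for $O(p\log(1/h))$ values of $t$. The field $N$ is stationary, so
$$\mathbb P(x\text{ is not }a\text{-good})=O\big(\log(1/h)/J\big)=o(1).$$

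Choose a cube $U$ of side $1/(2\ell)$ with a vertex at $0$, oriented so that $x+\ell U\subset\mathcal X$. By Markov's inequality, with probability $1-o(1)$ the point $x$ is $a$-good for at least half of the $a\in U$. Integrating over those $a$ gives $\frac12N(x)\preceq\lambda I+\ell(2\ell)^dQ$. ∎

**Proposition B.4 (Calibration).** Let $\mathrm{err}(x)=\hat{\mathcal A}[v(x)]-\mathcal S(x)$. W.h.p., $|\hat\theta|\lesssim1$ and
$$\int_{\mathcal X}|\nabla\mathrm{err}|^2+|\nabla\mathrm{err}(x^\star)|^2\lesssim\lambda,\qquad\|\nabla^2\mathrm{err}\|_\infty=o(1).$$

*Proof.* By (1), $\mathrm{err}=(\psi-\theta^{*\top}\Phi)(v)-\delta^\top\Phi(v)$. So (2) and the chain rule give
$$|\nabla\mathrm{err}(x)|^2\lesssim\delta^\top N(x)\delta+h^{2d}.$$
Lemmas B.1 and B.2 give $\delta^\top(Q+\lambda I)\delta\lesssim\lambda$. With Lemma B.3 this proves the gradient bounds.

It also gives $|\delta|\lesssim1$. Hence $|\hat\theta|\lesssim1$, and $\|\mathrm{err}\|_{C^{2+\gamma}}\lesssim1$ for $\gamma=\min(\nu-2,1)/2$. Comparing a function $f$ with its linear Taylor polynomial on a cube of side $t\le1$ shows
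$$\|\nabla f\|_\infty\le C\big(t^{-1-d/2}\|f\|_{L^2}+t^\gamma\|f\|_{C^{1+\gamma}}\big).$$
Apply this to each partial derivative of $\mathrm{err}$, with $t=h^{1/10}$. For small $\epsilon$, both terms are bounded by a positive power of $h$. ∎

### B.3 Main proof

The search phase makes $\lesssim1$ surveys. By Lemma A.2 and a union bound, w.h.p. each one of size $m$ has error $\lesssim m^{-1/2}$. Work on this event, on $\mathcal E_L$, and on the event of Proposition B.4. All $o(\cdot)$ terms below are uniform in $l$ and $s$.

We prove by induction that
$$|x_{(l)}-x^\star|_\infty\le2^{-l},\qquad\Delta(x_{(l)})\le2L\,4^{-l}.$$
This is clear for $l=0$. Assume it at level $l$.

**Scores.** Let $\varepsilon$ and $\varepsilon_x$ be the errors of $\hat y$ and $\hat y_x$. The score of $x$ at stage $s$ is $\hat{\mathcal A}[v(x)+\varepsilon+\varepsilon_x]$. The first two derivatives of $\hat{\mathcal A}$ are $\lesssim1$, and $\sqrt\lambda\le2^{-l}/\sqrt B$. There are three sources of error.

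- Removing $\varepsilon_x$ changes the score by $\lesssim4^{-s}/\sqrt B$.
- The quantity $\hat{\mathcal A}[v(x)+\varepsilon]-\hat{\mathcal A}[v(x)]$ varies over $\mathcal C$ by $\lesssim D^{-1/2}2^{-l}\le4^{-l}/\sqrt B$.
- By Proposition B.4, $\mathrm{err}$ varies over $\mathcal C$ by at most $J^C\sqrt\lambda\,2^{-l}+o(4^{-l})$.

So each score equals $\mathcal S(x)+o(4^{-s})$, up to a constant common to all $x\in\mathcal C$.

**Induction step.** The grid point $x^\circ$ nearest to $x^\star$ lies in $\mathcal C$. It differs from $x^\star$ only in coordinates where $x^\star$ is interior, and the partial derivatives of $\mathcal S$ at $x^\star$ vanish in those coordinates. Hence $\Delta(x^\circ)=O(4^{-l}/J^2)$.

It follows that $x^\circ$ is never deleted, that every survivor of stage $s$ has $\Delta\le2\cdot4^{-s}$, and that $\Delta(x_{(l+1)})=o(4^{-l})$. Quadratic growth gives $|x_{(l+1)}-x^\star|=o(2^{-l})$, which completes the induction. The last level has $4^{-l}<4B\lambda$, so
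$$\Delta(\hat x)\le B\lambda=h^{d-2\epsilon}.\tag{7}$$

**Cumulative regret.** Calibration takes $O(DM)=O(h^{-2\nu-d})$ rounds, each with regret at most $4L$. Step 4 costs $O(D)$ per level. Stage $s$ of Step 5 involves only options with $\Delta=O(4^{-s})$, so it costs $\lesssim B4^s\le1/\lambda\le D$. The search phase therefore has regret $\lesssim D$, and it takes $\lesssim D^2$ rounds. Altogether,
$$R_T\le O(h^{-2\nu-d})+J^Ch^{-d}+2Th^{d-2\epsilon}.$$
For $h=T^{-1/(2\nu+2d)}$ we have $h^{-2\nu-d}=Th^d=T^\kappa$ and $h^{-2\epsilon}\le T^{\epsilon/3}$. Thus $R_T\le T^{\kappa+\epsilon}$ for large $T$. ∎

## C Proof of Theorem 3.3

We may assume that $\epsilon$ is small. Set
$$h=T^{-1/(2\nu+2d)},\qquad B=h^{-\epsilon},\qquad\beta=h^{d/2}/B,\qquad R=T\beta^2/B\ge T^{\kappa-\epsilon}.$$
Let $\zeta=u_1-u_2$, which is a function of $\xi$. Replacing $H$ by $H_\beta$ adds $\beta\zeta$ to every public utility. We will hide this change by moving the true social utility the other way, most accurately where a low-regret algorithm asks most often.

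An event is *negligible* if its probability is smaller than any power of $h$, uniformly in the algorithm and in the point $x_c$ below.

### C.1 Supporting result

**Lemma C.1 (Graded approximation).** For each $x_c\in\mathcal X$ there is a decomposition $\zeta=g+\rho$, with $g\in\mathcal H_k$ determined by $\zeta$, such that outside a negligible event
$$\beta\|g\|_k\le C/B,\qquad|\rho(x)|\le\sqrt B\,h^\nu\big(|x-x_c|+\beta\big)\quad\text{for all }x\in\mathcal X.$$

*Proof.* For each $t\in\{1,\frac12,\frac14,\dots\}$ with $t\ge\beta$, put $h_t=ht^{1/\nu}$. Take the points of $h_t\mathbb Z^d$ within sup-distance $t+rh_t$ of $x_c$. The union of these meshes has at most
$$\sum_tC\big(1+t^{1-1/\nu}/h\big)^d\le Ch^{-d}$$
points. Let $g$ be the conditional mean of $\zeta$ given its values on the mesh. Then $\|g\|_k^2$ is at most a constant times a chi-square variable with at most $Ch^{-d}$ degrees of freedom. This gives the first bound.

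For $x\in\mathcal X$, choose the least such $t$ with $t\ge|x-x_c|_\infty$. Then $t\le2(|x-x_c|+\beta)$. Tensor Lagrange interpolation at $x$ from a surrounding block of $r^d$ points of $h_t\mathbb Z^d$ has bounded weights and reproduces polynomials of degree below $r$. Its error on $e^{i\omega^\top x}$ is at most $C\min(1,h_t|\omega|)^r$. The conditional mean has no larger mean square error, and $r>\nu$, so
$$\operatorname{Var}\rho(x)\le C\int\min(1,h_t|\omega|)^{2r}|\omega|^{-2\nu-d}\,d\omega\le Ch_t^{2\nu}=Ch^{2\nu}t^2.$$

Since $\rho=\mathbb E[\zeta\mid\rho]$, Jensen's inequality and (K2) give $\|\rho\|_{C^1}\le1/h$ outside a negligible event. A Gaussian tail bound and a union bound over a grid of spacing $h^{\nu+1}\beta$ now give the second claim. ∎

### C.2 Main proof

**A regular event.** Let $\mathcal E$ be the event that $\mathcal S$ and $\zeta$ are within a small fixed $C^2$ distance of $-|x-\frac12\mathbf 1|^2$ and $e_1^\top x$, respectively. By independence and (K2), $\mathbb P(\mathcal E)>0$. On $\mathcal E$ we have $x^\star\in[\frac14,\frac34]^d$ and
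$$\tfrac12|x-x^\star|^2\le\Delta(x)\le2|x-x^\star|^2,\qquad|\nabla\zeta|\le2,\qquad e_1^\top\nabla\zeta\ge\tfrac12.\tag{8}$$
Write $\mathbb P_0$ and $\mathbb P_\beta$ for the laws under $H$ and $H_\beta$. For $x_c\in\beta\mathbb Z^d\cap\mathcal X$, define under $\mathbb P_0$
$$F_c=\mathcal E\cap\{R_T\le R\}\cap\{|x^\star-x_c|_\infty\le\beta\}.$$

**Change of measure.** Fix $x_c$ and take $g,\rho$ from Lemma C.1. Under $\mathbb P_0$ the public utilities are $H(\xi)+\mathcal S\mathbf 1$. Under $\mathbb P_\beta$, call the true social utility $\mathcal S'$ and *define* $\mathcal S=\mathcal S'+\beta g$. The public utilities are then $H(\xi)+(\mathcal S+\beta\rho)\mathbf 1$.

Consider the joint law of $\xi$, $\mathcal S$ and the transcript. By (K2), applied given $\xi$, its density $\Lambda$ under $\mathbb P_\beta$ relative to $\mathbb P_0$ satisfies
$$\log\Lambda=\gamma Z-\frac{\gamma^2}2+\sum_{t,i}\big(\delta_t(Y_{ti}-\pi_{ti})-q_{ti}\big).$$
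Here $\gamma$ is a constant multiple of $\beta\|g\|_k$, and $Z$ is standard normal under $\mathbb P_0$. The votes $Y_{ti}$ have conditional means $\pi_{ti}$ under $\mathbb P_0$, and $\delta_t=\beta(\rho(x_t)-\rho(x_t'))$. Finally $0\le q_{ti}\le\delta_t^2/8$, because $0\le\sigma'\le1/4$.

On $F_c$ and the event of Lemma C.1, inequality (8) gives
$$\sum_t\delta_t^2\le C\beta^2Bh^{2\nu}(R+T\beta^2)\le CB^{-3}.$$
Let $U=\sum_{t,i}\delta_t(Y_{ti}-\pi_{ti})$. Applying Hoeffding's lemma round by round, given $u$,
$$\mathbb E_0\exp\Big(-BU-\frac{nB^2}8\sum_t\delta_t^2\Big)\le1.$$
So the event that $U\le-1/4$ and $\sum_t\delta_t^2\le CB^{-3}$ is negligible. So is the event $|Z|>\sqrt B$. Therefore $\Lambda\ge1/2$ on $F_c$, outside a negligible event.

**The same transcript is poor for $\mathcal S'$.** Stay on $F_c$ and the event of Lemma C.1, with $x^\star$ still denoting the maximizer of $\mathcal S$. We have $\mathcal S'=\mathcal S-\beta\zeta+\beta\rho$ and $\sqrt B\,h^\nu\to0$. With $t=|x-x^\star|$, inequality (8) gives
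$$\mathcal S'(x)-\mathcal S'(x^\star)\le-\frac{t^2}2+2\beta t+o\big(\beta(t+\beta)\big),$$
$$\mathcal S'(x^\star-\beta e_1/8)-\mathcal S'(x^\star)\ge\frac{\beta^2}{16}-\frac{\beta^2}{32}-o(\beta^2).$$
Hence the maximizer $x^{\star\prime}$ of $\mathcal S'$ is within $5\beta$ of $x^\star$. Also, every option with $t\le\beta/200$ is at least $\beta^2/50$ below the maximum of $\mathcal S'$.

Since $R_T\le R$, only $O(T/B)$ of the $2T$ queried options have $t>\beta/200$. The regret $R_T'$ measured with $\mathcal S'$ is therefore at least $T\beta^2/50>R$.

**Summation.** Each point is within sup-distance $6\beta$ of at most $13^d$ of the points $x_c$. There are polynomially many such points, so the negligible terms sum to $o(1)$. Thus
$$\begin{aligned}13^d\,\mathbb P_\beta(R_T'>R)&\ge\sum_{x_c}\mathbb P_\beta\big(R_T'>R,\ |x^{\star\prime}-x_c|_\infty\le6\beta\big)\\&\ge\tfrac12\sum_{x_c}\mathbb P_0(F_c)-o(1)\\&\ge\tfrac12\big(\mathbb P(\mathcal E)-\mathbb P_0(R_T>R)\big)-o(1).\end{aligned}$$
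Under $\mathbb P_\beta$ the true regret is $R_T'$. So for large $T$, the true regret exceeds $R$ with probability at least $\mathbb P(\mathcal E)/(4\cdot13^d)$ under one of the two maps. ∎

## D Remaining Proofs

### D.1 Proof of Corollary 3.4

If $d\le2\nu$, then $D\le M$, so calibration and search together take $\lesssim h^{-2\nu-d}$ rounds. By (7) the output has accuracy $\eta=h^{d-2\epsilon}$. Taking $\epsilon$ small achieves every exponent above $1+2\nu/d$.

Conversely, suppose that $\eta^{-m}$ rounds suffice on the family $\{H_\beta\}$, with $0<m<1+2\nu/d$. Take $\eta=T^{-1/(m+1)}$ and commit to the output. With probability tending to one, the regret is at most $T^{m/(m+1)}\log T$. Since $m/(m+1)<\kappa$, this contradicts Theorem 3.3. ∎

### D.2 Proof of Proposition 3.5

Take an invertible matrix $A$ such that $A^\top\mathbf 1$ is not a positive multiple of $\mathbf 1$. Choose $m\in\mathbb R^n$ with $\bar m<0<\overline{Am}$, and let $\mu(x)=(e_1^\top x)\,m$.

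Compare utilities $u$ under influence $A$ with utilities $Au$ under no influence. The public utilities coincide, so the two transcripts can be coupled to be equal. When $u=\mu$, the two gaps at $x$ are $|\bar m|\,e_1^\top x$ and $\overline{Am}\,(1-e_1^\top x)$, and their sum is bounded below by a positive constant. This persists when $u$ is uniformly close to $\mu$, an event of positive probability. On that event the two regrets sum to at least $cT$.

- For (a), take $K=I$ and $A$ row-stochastic but not doubly stochastic.
- For (b), take the same $A$ and $K=0$.
- For (c), take $K=I$ and $A$ orthogonal with $A\mathbf 1\ne\mathbf 1$.

In each case both instances satisfy all the remaining requirements.

For (d), take $K=I$ and $H(y)=y_1\mathbf 1$. Compare the means $\mu_2(x)=\pm e_1^\top x$, with all other means zero. The public utilities again coincide, and the same argument applies. ∎
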